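# Growing Whole Tile Trees in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

### by Maintaining Near-Optimal Geometric Subtiles

**Abstract.** A tile tree summarises an ordered binary matrix by nested rectangles, where siblings may overlap. The Stijl algorithm of Tatti and Vreeken grows such a tree greedily. Every tile costs it a fresh search, which takes $\Theta(NM\min(N,M))$ time in an $N$-by-$M$ parent. We ask whether these searches can share their work.

They can, if we accept subtiles that achieve a $1-\varepsilon$ fraction of the optimal gain. We give a deterministic algorithm that grows the *entire* tree in $O(NM(\log(NM)/\varepsilon)^c)$ time, for an absolute constant $c$, however many tiles the tree has. It rests on a data structure that maintains such a subtile under deletions of cells, in amortised time polynomial in $\log(NM)/\varepsilon$.

The bound holds for every binary matrix. The guarantee concerns each greedy step, not the length of the final tree, and $c$ is large.

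## 1 Introduction

A summary of a large dataset is of use only if we can afford to compute it. For binary data with ordered rows and columns, tile trees are an attractive summary: each node is a rectangle whose density differs from that of its parent. They were introduced by Gionis et al. [8]. Tatti and Vreeken [11] scored them by description length, allowed siblings to overlap, and proposed the greedy Stijl algorithm.

The main result of [11] concerns one greedy step: an optimal subtile can be found in $\Theta(NM\min(N,M))$ time. For a whole tree $\mathcal T$ this gives $O(|\mathcal T|\,NM\min(N,M))$, and in their experiments a tree of 446 tiles took over ten hours. A faster step does not by itself remove the factor $|\mathcal T|$. A new tile may take only a few cells from its parent, after which all the others are searched again.

In this paper we ask whether the whole tree can be grown in roughly the time needed to read the data. There are two obstacles to reusing a search. First, later siblings may pass underneath earlier ones, so adding a tile can make other subtiles better. Second, adding a tile changes the density of its parent, and with it the gain of every subtile, however distant.

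We show that both can be overcome at an arbitrarily small loss per step. We grow a complete tree in $NM(\log(NM)/\varepsilon)^{O(1)}$ time, such that every tile has at least $1-\varepsilon$ times the best gain available in its parent when it is added. In $NM\log^{O(1)}(NM)$ time we can also ensure that no further subtile saves more than one bit.

Approximating a single search has been studied under the name of scan statistics [1, 2, 10, 12]. These methods are static. To our knowledge, no polylogarithmic update bound was known for this score.

Section 2 defines the score, and Section 3 reduces tree growing to a deletion problem. Sections 4 and 5 solve that problem. Related work, discussion and conclusions follow. The proofs of Lemmas 1 and 2 are in the Appendix.

## 2 Scoring Subtiles

**Notation.** A dataset is a binary $N$-by-$M$ matrix, with $NM\ge2$. A *tile* is a product of an interval of rows and an interval of columns. In a *tile tree* the root covers the data, and each tile has an ordered list of subtiles as its children. A cell belongs to the *area* of the first tile, in post-order, that contains it.

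Adding $Y$ as the last child of $X$ splits the area $P$ of $X$. The tile $Y$ receives $P\cap Y$, the tile $X$ keeps $P\setminus Y$, and all other areas are unchanged.

Fix $0<\varepsilon<1$ and let $h=1+\lceil\log_2\max(N,M)\rceil$. The notation $\tilde O$ hides factors $(h/\varepsilon)^{O(1)}$. Arithmetic, rounding, logarithms and exponentials take unit time.

**The Gain of a Subtile.** Fix an area $P$. For a tile $R$, let $c(R)=(c_1(R),c_0(R))$ count the ones and zeroes in $P\cap R$, and let $t=(t_1,t_0)$ count those in $P$. For a count vector $s$, write $|s|=s_1+s_0$. Inequalities between vectors are coordinatewise. Define

$$L(s)=-\sum_{i} s_i\ln\frac{s_i}{|s|},\qquad \mathit{gain}(s)=L(t)-L(s)-L(t-s),$$

and $\mathit{gain}(R)=\mathit{gain}(c(R))$. Since $L$ is concave, the gain is convex in $s$. We allow the empty tile as a candidate, with gain $0$.

By Proposition 1 of [11], adding $Y$ to $X$ shortens the description by $\mathit{gain}(Y)-\mathit{cost}(X)$. Here $\mathit{cost}(X)$ is $2+5\log_2|X|$ bits, converted to nats, and $|X|$ is the height of $X$ times its width. The cost does not depend on $Y$, so the optimal subtile is the one of largest gain.

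## 3 Mining Tile Trees by Deleting Cells

We can now state our goal.

**Problem 1 (Near-Greedy Tile Tree).** Start with the root, marked open. While there is an open tile $X$, find a subtile $Y$ whose gain is at least $1-\varepsilon$ times the largest gain in $X$. If $\mathit{gain}(Y)>\mathit{cost}(X)$, add $Y$ as an open last child of $X$. Otherwise close $X$.

With $\varepsilon=0$ and depth-first order, this is Stijl. Our results hold for any order of the open tiles, including the best-first order used for top-$k$ mining.

Areas only ever shrink, which suggests the following problem.

**Problem 2 (Decremental Subtile).** Maintain a set $P$ of cells under deletions. On a query, return a tile whose gain is at least $1-\varepsilon$ times the maximum, both measured in the current set $P$.

**Proposition 1.** *Problem 2 has a deterministic solution in which, for $n$ initial cells, the construction and all deletions take $\tilde O(n)$ time in total, and a query takes $\tilde O(1)$ time. The structure also counts the ones and zeroes of a tile in $\tilde O(1)$ time, and lists its cells in $\tilde O(1)$ further time per cell.*

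We prove this in Sections 4 and 5. Algorithm 1 uses it by letting the larger part of each split inherit the structure.

```
Algorithm 1: Grow(D, ε)
1  create the root, open it, and build a structure on all cells
2  while there is an open tile X do
3      Y ← X ∩ (answer to a query on the structure of X)
4      if gain(Y) ≤ cost(X) then close X
5      else
6          add Y as the last child of X, and open Y
7          P' ← the smaller of the new areas of X and Y
8          delete P' from the old structure; build a new one on P'
9          give each of the two structures to the tile whose area it holds
```

This gives our main result.

**Proposition 2.** *For every binary $N$-by-$M$ matrix, Grow solves Problem 1 in $\tilde O(NM)$ time.*

*Proof.* The area of $X$ lies inside $X$, so the intersection on Line 3 does not change the gain. This proves correctness.

A split of positive gain has two non-empty parts. Hence there are at most $NM$ tiles and $2NM$ queries. We list $P'$ from $Y$, or from four tiles that cover the complement of $Y$. Whenever a cell is in $P'$, the size of its area at least halves. The initial sizes of all structures therefore sum to at most $NM(1+\log_2NM)$, and Proposition 1 gives the bound. ∎

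**Corollary 1.** *In $NM\log^{O(1)}(NM)$ time we can grow a tile tree in which every addition shortened the description, and no further addition of a last child shortens it by more than one bit.*

*Proof.* Every cost is at most $b=2+5\log_2NM$ bits. Take $\varepsilon=1/(b+1)$. When $X$ is closed, its largest gain is at most $\mathit{cost}(X)/(1-\varepsilon)=(1+1/b)\,\mathit{cost}(X)$. Its area does not change afterwards. ∎

## 4 Maintaining a Near-Optimal Subtile

In this section we reduce Problem 2 to $\tilde O(1)$ problems with linear objectives. We use the parameters

$$\gamma=\Big(\frac{\varepsilon}{400h^2}\Big)^2,\qquad \kappa=\Big\lceil\frac{4h^2}{\gamma}\Big\rceil,\qquad K=\Big\lceil\frac{12800\,\kappa}{\gamma\varepsilon}\Big\rceil .$$

Once $P$ contains only one value, all gains are $0$ for good. We therefore assume $t_1,t_0>0$.

**Linearising the Gain.** Consider the moment of a query. Let $R^*$ be an optimal tile, $G$ its gain, $w=c(R^*)$, and $\bar w=t-w$. We run the whole structure twice, the second time with zeroes and ones exchanged. So we may assume that $R^*$ is denser than $P$, that is, $w_1/t_1>w_0/t_0$. Define

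$$m_i=\min(w_i,\bar w_i),\qquad \mu=\min(m_1,m_0),$$

$$\alpha=\ln\frac{w_1/|w|}{\bar w_1/|\bar w|},\qquad \beta=\ln\frac{\bar w_0/|\bar w|}{w_0/|w|},\qquad \varphi(s)=\alpha s_1-\beta s_0 .$$

Both coefficients are positive. We have $\alpha=\infty$ exactly when $m_1=0$, and $\beta=\infty$ exactly when $m_0=0$. We read $0\cdot\infty$ as $0$. As $\varphi$ is the derivative of the gain at $w$, convexity gives

$$\mathit{gain}(s)\ \ge\ G+\varphi(s-w) \tag{1}$$

for all $0\le s\le t$ that agree with $w$ in every coordinate $i$ with $m_i=0$.

Let $\Delta=w_1-t_1|w|/|t|$ be the excess of ones in $R^*$. We call $R^*$ *strong* if $\Delta\ge\mu/2$, and *weak* otherwise. Finally, let $\Xi=\alpha m_1+\beta m_0$.

Our first lemma says that a tile with few cells has little effect on $\varphi$. If it had a large effect, it would itself beat $R^*$.

**Lemma 1.** *If $0<\delta\le1$ and a tile $A$ has $c(A)\le\delta m$, then $|\varphi(c(A))|\le25\sqrt\delta\,G$. Moreover, if $R^*$ is strong, then $\Xi\le25G$.*

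The second lemma locates the slope of $\varphi$ relative to the odds $\rho=t_1/t_0$ of the area.

**Lemma 2.** *Assume $\mu\ge1$ and let $\lambda^*=\beta/\alpha$. Then*

$$|\ln(\lambda^*/\rho)|\le\alpha+\beta\le3h,\qquad(\alpha+\beta)\,\Xi\le96hG,\qquad\Xi\le25\mu G.$$

**Counting.** Embed the matrix in a square of side $2^{h-1}$. Repeatedly halving a side gives its *dyadic intervals*, and a *block* is a product of two dyadic intervals. Every cell lies in $h^2$ blocks.

We store the counts of the non-empty blocks in a balanced search tree. A deletion changes $h^2$ counts. Any tile is a disjoint union of $O(h^2)$ blocks, so we can count its cells, and list them by descending into non-empty blocks, within the bounds of Proposition 1.

**Large Tiles.** We first handle the case $w_1>t_1/2$, which needs only counting.

Give each positive integer $k$ the class $\lfloor\log_{1+\gamma}k\rfloor$, and give $0$ a class of its own. For each position of a right side, consider the classes of the numbers of ones and zeroes of $P$ to its right. These change monotonically, so only $O(h/\gamma)$ pairs of classes occur. For each pair we keep the leftmost position, found by binary search.

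Thus any right side can be moved inwards to a kept position, passing at most $\gamma$ times as many ones, and as many zeroes, as lay beyond it. We treat the other three sides likewise. The *large candidates* are the $\tilde O(1)$ tiles with four kept sides.

**Lemma 3.** *If $w_1>t_1/2$, some large candidate has gain at least $(1-\varepsilon)G$.*

*Proof.* Move the sides of $R^*$ inwards to kept positions. This removes at most four disjoint tiles $A$, each with $c(A)\le\gamma\bar w$ and $c(A)\le w$. In particular, (1) applies to what remains. Note that $m_1=\bar w_1$.

If $R^*$ is strong, then $\varphi(c(A))\le\alpha c_1(A)\le\gamma\,\Xi\le25\gamma G$.

If $R^*$ is weak, then $t_i|w|/|t|$ differs from $w_i$ by $\Delta<w_i/2$, for both $i$. For $i=1$ this gives $|w|/|t|>1/4$. For $i=0$ it then gives $w_0>t_0/6$. Hence $\bar w\le5m$, and Lemma 1 gives $\varphi(c(A))\le25\sqrt{5\gamma}\,G$.

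By (1), we lose at most $100\sqrt{5\gamma}\,G\le\varepsilon G$ in either case. ∎

**Small Tiles.** If $w_1\le t_1/2$, then also $w_0<t_0/2$, and so $m=w$. Here we will ignore the blocks that are negligible compared to $R^*$.

A *frame* is a block with both sides of length at least $2$. Its midlines cut it into four *quadrants*. An *anchored tile* of the frame is given by how far it extends from the centre to the left, top, right and bottom. We call these extents $x_1,\dots,x_4$. They may be zero, and they stay within the frame.

Every tile is anchored in some frame: in each direction, take the smallest dyadic interval of length at least $2$ that contains the tile. We regard the frame as part of the anchored tile.

The part of an anchored tile in one quadrant is determined by two cyclically consecutive extents. It is the disjoint union of its maximal blocks, of which there are at most $h^2$. We call these blocks the *pieces* of the tile.

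A *scale* is a pair $\theta=(\theta_1,\theta_0)$ with entries in $\{0,1,2,4,\dots\}$ and at most $n$. At this scale a block $B$ is *light* if $c(B)\le\theta$, and *heavy* otherwise. The *rough count* $\hat c(R)$ of an anchored tile is the total count of its heavy pieces. The tile is *shallow* if each of its four quadrant parts contains at most $\kappa$ heavy blocks, maximal or not.

**Lemma 4.** *Assume $w_1\le t_1/2$, and let $\theta$ be the largest scale with $\theta\le\gamma w$. Then*

1. *$R^*$ is shallow;*
2. *every anchored tile $R$ has $|\varphi(c(R)-\hat c(R))|\le\varepsilon G/4$;*
3. *every shallow tile $R$ has $c_0(R)\le8\kappa\max(\theta_0,1)$.*

*Proof.* The choice of $\theta$ gives

$$\theta_i+1>\gamma w_i/2. \tag{2}$$

The counts $c_i$ of the blocks inside $R^*$ sum to at most $h^2w_i$. So at most $2h^2/\gamma$ of these blocks have $c_i>\theta_i$, which proves the first claim.

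For the second, apply Lemma 1 to each of the at most $4h^2$ light pieces. The total is at most $100h^2\sqrt\gamma\,G=\varepsilon G/4$.

For the third, start from the pieces of $R$, and keep halving any heavy block that is not a single cell. This happens at most $4\kappa$ times. We end with at most $4h^2+4\kappa\le8\kappa$ blocks, each of which is light or a single cell. ∎

Shallow tiles can be optimised exactly under deletions. We prove the following in Section 5.

**Proposition 3.** *Fix a scale and a slope $\lambda>0$. Suppose that the block counts and a list of the $H$ heavy blocks are available. We can initialise and maintain a shallow tile maximising $\hat c_1-\lambda\hat c_0$, through $u$ cell deletions, in total time $\tilde O(1+H+u)$.*

**Following the Density.** The slope we need drifts as cells are deleted. Coarse scales need it more precisely than fine scales do, but they have fewer heavy blocks, so we can afford to rebuild them more often.

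For a scale $\theta$, let

$$\eta=\frac1{K(1+\min(\theta_1,\theta_0))}.$$

Round $t_1$ and $t_0$ down to powers of $\exp(\eta)$, and let $\hat\rho$ be the ratio of the results. The *current slopes* of the scale are the number $NM$ and the numbers $\hat\rho\exp(\xi)$, where

$$\xi=0\qquad\text{or}\qquad\xi=\pm\eta(1+1/K)^j,\quad j=0,1,\dots,\quad|\xi|\le3h .$$

There are $\tilde O(1)$ of them.

**Lemma 5.** *Assume $w_1\le t_1/2$, and take the scale of Lemma 4. For some current slope $\lambda$, every shallow tile $R$ maximising $\hat c_1-\lambda\hat c_0$ has gain at least $(1-\varepsilon)G$.*

*Proof.* Assume first that $w_0>0$, so that $\mu\ge1$. Round $\ln(\lambda^*/\rho)$ towards zero to a permitted $\xi$, and let $\lambda=\hat\rho\exp(\xi)$. Lemma 2 and $|\ln(\hat\rho/\rho)|\le\eta$ give

$$|\ln(\lambda/\lambda^*)|\le\zeta,\qquad\text{where }\ \zeta=2\eta+(\alpha+\beta)/K\le1.$$

By (2) we have $\eta\le2/(K\gamma\mu)$. Using Lemma 2 again,

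$$\zeta\,\Xi\le(100/\gamma+96h)\,G/K\le200\,G/(\gamma K).$$

Let $\psi(s)=\alpha(s_1-\lambda s_0)$. For any shallow tile $R'$, Lemma 4(3) gives $\hat c_0(R')\le8\kappa w_0$. Therefore

$$|\psi(\hat c(R'))-\varphi(\hat c(R'))|\le2\zeta\beta\cdot8\kappa w_0\le16\kappa\zeta\,\Xi\le\varepsilon G/4 .$$

Together with Lemma 4(2), this shows that $\psi(\hat c(R'))$ is within $\varepsilon G/2$ of $\varphi(c(R'))$. Both $R$ and $R^*$ are shallow, and $\psi(\hat c(R))\ge\psi(\hat c(R^*))$. Hence $\varphi(c(R)-w)\ge-\varepsilon G$, and (1) gives the claim.

Now assume $w_0=0$. Then $\alpha$ is finite and $\theta_0=0$. Take $\lambda=NM$, and replace $\beta$ by $\alpha NM$, so that $\varphi=\psi$. Lemma 4(2) still holds, since light blocks contain no zeroes.

Inequality (1) now holds for the count $s$ of every tile. It is unchanged if $s_0=0$. If $s_0\ge1$, its right side is at most $G-\alpha w_1$, which is at most $0$ by (1) at $s=(0,0)$. We conclude as before. ∎

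We can now put the structure together.

*Proof of Proposition 1.* We maintain the block counts and, for each of the $O(h^2)$ scales, the list of heavy blocks. For each scale and each of its current slopes we keep the structure of Proposition 3. When a rounded total of a scale changes, we rebuild the structures of that scale.

A query computes the true gain of every large candidate and of every maintained shallow tile, and returns the best. This takes $\tilde O(1)$ time, and is correct by Lemmas 3 and 5.

It remains to pay for the rebuilding. Fix a scale and let $k=1+\min(\theta_1,\theta_0)$. The totals only decrease, so their rounded values change $O(1+\ln n/\eta)=\tilde O(k)$ times. A heavy block holds at least $k$ cells, so $H\le h^2n/k$. There are at most $n$ deletions. By Proposition 3 the scale costs

$$\tilde O\big(k(1+n/k)+n\big)=\tilde O(n)$$

in total. ∎

## 5 Maintaining the Best Shallow Tile

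In this section we prove Proposition 3. We cannot keep all shallow tiles in a heap, since there can be too many of them and one cell may lie in most of them. Instead we turn the objective into a sum of four functions of one extent each.

**Four Staircases.** We begin with the problem that results. For a *corner* $(x,y)$, call $[0,x]\times[0,y]$ the region below it.

**Problem 3 (Four Staircases).** Integer variables $x_1,\dots,x_4$, with ranges $0\le x_a\le\mathit{top}_a\le2^h$, form the vertices of a cycle. Each edge has a set of corners, and requires its pair of variables to lie below one of them. Each variable has a function $f_a$, initially zero. An operation either inserts a corner, or adds a constant to some $f_a$ on a suffix of its range. Maintain a feasible tuple maximising $\sum_af_a(x_a)$, if one exists.

**Lemma 6.** *A sequence of $u\ge1$ operations of Problem 3 can be processed in $u\,(h+\log u)^{O(1)}$ time.*

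*Proof.* Call a quantity *small* if it is $(h+\log u)^{O(1)}$. We store each $f_a$ in a segment tree whose nodes are created on demand. This supports suffix additions, evaluation and range maxima in $O(h)$ time.

Following Bentley and Saxe [3], we keep the corners of each edge in *groups* whose sizes are distinct powers of two, merging groups of equal size. The sizes of all groups ever created sum to $O(u\log(2u))$. Each group stores its maximal corners in sorted order.

A *system* is a set of edges with one group chosen for each, and it imposes the constraints given by those groups. The number of systems is small. A tuple is feasible exactly when it satisfies some system with four edges.

We will answer *box queries*: find the best tuple that satisfies a given system and lies in a given product of intervals. Such a query splits over the connected components of the system, and an isolated variable needs only a range maximum. For each connected system with at least one edge, we build a search tree over its variables as follows.

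*Slots.* Let $g$ be the edge with the smallest group, and let $a_0$ be one of its ends. Let $z^1_{a_0}<\dots<z^s_{a_0}$ be the distinct $a_0$-coordinates of the corners in that group.

Choose a spanning tree of the system, rooted at $a_0$, and propagate these thresholds along it. For a child $b$ of $a$, let $z_b^i$ be the largest value of $x_b$ that the edge $ab$ allows when $x_a=z_a^i$. We set $z^i_b=-1$ if there is none, and $z^i_b=\mathit{top}_b$ if $z^i_a=-1$. Then

- the edge $ab$ is satisfied if $x_a\le z_a^i$ and $x_b\le z_b^i$;
- the edge $ab$ is violated if $x_a>z_a^i$ and $x_b>z_b^i$.

Call a variable even or odd according to its distance from $a_0$. The thresholds are non-decreasing in $i$ for even variables, and non-increasing for odd ones. The *slot* of a value $x_a$ is the number of $i$ with $x_a>z^i_a$ if $a$ is even, and the number of $i$ with $x_a\le z^i_a$ if $a$ is odd. In both cases the indices counted form a prefix of $1,\dots,s$, and the slot is monotone in $x_a$. We obtain two facts.

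(i) An edge of the spanning tree is satisfied if its even end has the smaller slot, and violated if its odd end has the smaller slot. To see this, take $i$ to be the larger of the two slots.

(ii) Within one slot of $x_{a_0}$, the edge $g$ is a fixed upper bound on its other end.

*The search tree.* Build a balanced binary tree on the slots $0,\dots,s$. The *box* of a node consists of the tuples whose slots all belong to that node. Each node stores a best tuple that satisfies the system within its box, if there is one.

The box of an inner node consists of the boxes of its two children and at most 14 *mixed* boxes. In a mixed box each variable is confined to one child, but not all to the same child. Some edge of the spanning tree then has its ends in different children. By (i), this edge is satisfied throughout the mixed box, or violated throughout it. In the box of a leaf, (ii) lets us replace $g$ by a bound on one variable.

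Hence a query inside a mixed box or a leaf box is either infeasible, or is a box query to a system with one edge fewer.

*Queries.* Descend from the root. Stop at nodes whose box is disjoint from the query box, or is contained in it; in the latter case use the stored tuple. Nodes on one level have disjoint ranges in every variable, so at most eight per level remain. At each of these we make at most 14 queries to smaller systems. There are at most four edges to remove, so a query takes small time.

*Suffix additions.* If the range of a node in variable $a$ lies wholly inside or wholly outside the suffix, the objective changes by a constant on its box. Its stored tuple then remains optimal. This leaves at most one node per level. We recompute these nodes bottom-up from their children and their mixed boxes, or from the leaf box. We treat systems with fewer edges first. The total time is small.

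*Insertions.* When a group is created, we build the search trees of the connected systems that use it, again those with fewer edges first. We discard the trees of the groups it replaces. The number of nodes of a tree is linear in the size of its *smallest* group, and each node takes small time. The cost is thus a small multiple of the size of the new group.

After each operation we report the best of the tuples stored at the roots of the four-edge systems. ∎

**From Blocks to Markers.** Next we express rough counts as sums over points. Let $\sigma(B)=c(B)$ if $B$ is heavy, and $\sigma(B)=(0,0)$ otherwise. For a block $I\times J$ define

$$r(I\times J)=\sigma(I\times J)-\sum_{I'}\sigma(I'\times J)-\sum_{J'}\sigma(I\times J')+\sum_{I',J'}\sigma(I'\times J').$$

Here $I'$ and $J'$ range over the halves of $I$ and $J$, and an interval of length one has no halves. Telescoping in each coordinate gives $\sum_{B'\subseteq B}r(B')=\sigma(B)$. Sub-blocks of a light block are light, so $r$ vanishes on light blocks.

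In each quadrant of each frame, we place a *marker* for every heavy block $B$ inside that quadrant. Its position is the least pair of extents for which the quadrant part contains $B$. Its weight is $r_1(B)-\lambda r_0(B)$. Markers have positive coordinates, and may share a position.

Every block in a quadrant part lies in exactly one piece. Hence $\hat c_1(R)-\lambda\hat c_0(R)$ is the total weight of the markers that $R$ covers. Further, $R$ is shallow exactly when it covers at most $\kappa$ markers in each quadrant.

There are at most $h^2H$ markers. Deleting a cell reweights or deletes at most $h^4$ of them, and never creates one.

Fix a quadrant and an integer $0\le\ell\le\kappa$. Let $k(x,y)$ be the number of markers below $(x,y)$, and let

$$\Omega_\ell=\{(x,y)\mid k(x,y)\le\ell\}.$$

This is the region below its maximal points, and it grows as markers are deleted. The next lemma shows that we can afford to follow its growth.

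**Lemma 7.** *Suppose the quadrant starts with $s$ markers. List all maximal points of $\Omega_\ell$ at the start and, after each deletion of a marker, list the maximal points above that marker. The total length of these lists, and the time to produce them, is $\tilde O(1+s)$. At all times, $\Omega_\ell$ is the region below the points listed so far.*

*Proof.* A point that enters $\Omega_\ell$ lies above the deleted marker, and no point ever leaves. This proves the last claim.

We evaluate $k$ from dyadic counts of the markers. The maximal points above a marker are consecutive on the boundary of $\Omega_\ell$, and we step from one to the next by two binary searches. So each list takes $\tilde O(1)$ time, plus $\tilde O(1)$ per point.

When a point is first listed, at most $\kappa$ markers lie below it. Each later listing follows the deletion of one of these. It therefore suffices to bound the number of distinct points listed, which we do by the sampling argument of Clarkson and Shor [5].

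First take $\ell=0$. The maximal points correspond to the gaps, including the two at the ends, in the sorted list of minimal marker positions. A minimal position stays minimal until its last marker is deleted. The list thus undergoes at most $2s$ insertions and removals, and only $O(1+s)$ gaps ever occur.

For general $\ell$, sample each marker independently with probability $1/(\kappa+2)$, and apply the same deletions to the sample. Let $(x,y)$ be maximal in $\Omega_\ell$ at some moment. Unless $x$ is at the end of its range, some marker then has first coordinate $x+1$ and second coordinate at most $y$. Fix one such marker, and likewise one for $y$.

With probability at least $1/(3(\kappa+2)^2)$, the fixed markers are sampled and the at most $\kappa$ markers below $(x,y)$ are not. In that event $(x,y)$ is, at that moment, maximal in the region $\Omega_0$ of the sample. Taking expectations bounds the number of distinct points by $O(\kappa^2(1+s))$. ∎

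The sampling is used only in the analysis. We now separate the objective.

*Proof of Proposition 3.* All weights have absolute value at most $C=2NM(1+\lambda)$. The *shifted weight* of a marker is its weight plus $C$, which is non-negative.

Fix a quadrant and $\ell$, and let $V$ be the set of markers in $\Omega_\ell$. Let $W$ be their total shifted weight. Let $W_1(x)$ be the shifted weight of those with first coordinate at most $x$, and define $W_2(y)$ likewise for the second coordinate.

By inclusion and exclusion, $W_1(x)+W_2(y)-W$ is the shifted weight of the markers of $V$ below $(x,y)$, minus that of the markers of $V$ exceeding $(x,y)$ in both coordinates. For $(x,y)\in\Omega_\ell$ it follows that

$$W_1(x)+W_2(y)-W-C\ell\ \le\ \text{weight of the markers below }(x,y). \tag{3}$$

Equality holds when $k(x,y)=\ell$. Indeed, all markers below $(x,y)$ are in $V$. A marker exceeding $(x,y)$ in both coordinates has at least $\ell+1$ markers below it, counting itself, so it is not in $V$.

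For each frame that has markers, and each choice $(\ell_1,\dots,\ell_4)\in\{0,\dots,\kappa\}^4$ for its quadrants, we keep an instance of Problem 3. Its constraints are the four regions $\Omega_{\ell_j}$. Its objective is the sum of the four left sides of (3), which is a sum of functions of one extent each, plus a constant that we track separately.

Every feasible tuple is a shallow tile whose weight is at least its objective value. Conversely, every shallow tile is feasible in the instance given by its four marker counts, and there its objective value equals its weight. The best solution over all instances is therefore a best shallow tile. We keep these solutions in a heap, together with the empty tile of value $0$, which accounts for the frames without markers.

To maintain the instances, we insert the points listed by Lemma 7 as corners. For each such point we find the at most $\kappa$ markers below it, using the dyadic marker counts, and add any new ones to $V$. Adding a marker to $V$, removing it, or changing its weight takes two suffix additions in each instance concerned.

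There are $\tilde O(1)$ instances per frame, so $\tilde O(1+H+u)$ operations occur in all. Lemma 6 gives the claimed time. ∎

## 6 Related Work

Gionis et al. [8] search for subtiles by a randomised heuristic. We take the model, the score and the greedy scheme from Tatti and Vreeken [11]. Their search is exact, and is run afresh for each tile.

The gain is the two-sided Bernoulli form of Kulldorff's scan statistic [9]. For $n$ points, Agarwal et al. [1] maximise it over rectangles of a minimum support, within a factor $1+\varepsilon$, in $O(\varepsilon^{-1}n^2\log^2n)$ time. The idea of replacing a convex score by a few linear ones is theirs. Matheny and Phillips [10] obtain $O(n+\varepsilon^{-2.5})$ time, with an error that is additive in the normalised score. For fixed $\varepsilon$, such an error is too coarse for tiles that save only a few bits.

Arias-Castro et al. [2] scan a full grid with Gaussian noise in near-linear time by extending dyadic rectangles. Lemma 1 follows their principle that thin pieces contribute little to a normalised score. Walther [12] gives a near-linear, statistically optimal Bernoulli scan for locations with independent or weakly dependent coordinates. The areas in a tile tree need not be so regular. Moreover, restarting even a linear-time method at every step gives only the bound $O(|\mathcal T|\,NM)$.

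Our data structure uses several classical tools. Staircases around a centre appear in algorithms for the largest empty rectangle [4], and retaining only heavy nodes of a hierarchy is familiar from hierarchical heavy hitters [6]. Rebuilding only the smaller side of a split goes back at least to Even and Shiloach [7]. What we add is the separation (3), the search tree of Lemma 6 whose size depends only on the smallest group, and the rebuilding schedule that follows the density.

## 7 Discussion

Our guarantee is local. Each step is nearly optimal given the earlier ones, but a slightly different early tile may lead to a different tree. We do not claim that the final length is close to that of exact Stijl, or to that of the best tile tree.

The result is also theoretical. Each frame alone carries $(\kappa+1)^4$ instances of Problem 3, and the algorithm has not been implemented. Reducing the exponents to a practical size is open.

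Overlap is essential to our proof. With overlap, adding a tile only deletes cells, so the regions $\Omega_\ell$ only grow. If siblings must be disjoint, a new tile becomes an obstacle and the feasible regions shrink. We leave that variant open, as well as insertions of cells.

## 8 Conclusion

We asked whether growing a tile tree requires a new search for every tile. For trees with overlapping siblings, and steps within a factor $1-\varepsilon$ of the optimal gain, it does not. Such a subtile can be maintained deterministically under deletions, and the whole tree can be grown in $NM(\log(NM)/\varepsilon)^{O(1)}$ time, whatever its size and shape.

## A Proofs

Write $p_i=t_i/|t|$, and for a count vector $s$ let $d(s)=s_1-p_1|s|$. Thus $d(w)=\Delta$ and $d(\bar w)=-\Delta$.

The *table* of $s$ has the two rows $s$ and $t-s$. An entry $x=v_i$ of a row $v$ has the *expected value* $x^\circ=p_i|v|$. Every entry differs from its expected value by $|d(s)|$. Expanding the definition of the gain gives

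$$\mathit{gain}(s)=\sum_{\text{entries }x}E(x),\qquad E(x)=x\ln\frac{x}{x^\circ}-x+x^\circ=\int_{x^\circ}^x\frac{x-y}{y}\,dy .$$

The integral is at least $(x-x^\circ)^2/(2\max(x,x^\circ))$. So for every entry $x$,

$$d(s)^2\le2\max(x,x^\circ)\,\mathit{gain}(s). \tag{4}$$

For a single cell of the rarer value $i$, the first row alone contributes $\ln(1/p_i)$. Hence $G\ge\ln2$.

Apply (4) to the entry $\mu$ of the table of $w$, whose expected value is at most $\mu+\Delta$. This gives

$$\Delta\le6G\ \text{ if $R^*$ is strong},\qquad\Delta^2\le3\mu G\ \text{ if $R^*$ is weak}. \tag{5}$$

From now on, entries are those of the table of $w$. The definition of $\varphi$ can be written as

$$\varphi(s)=\sum_is_i\ln\frac{w_i}{w_i^\circ}-\sum_is_i\ln\frac{\bar w_i}{\bar w_i^\circ}. \tag{6}$$

Since $m_i\le w_i$ and $m_i\le\bar w_i$, we obtain

$$\Xi\le\sum_{\text{entries }x>0}x\,\Big|\ln\frac x{x^\circ}\Big|\le G+4\Delta. \tag{7}$$

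*Proof of Lemma 1.* Let $s=c(A)$. If $R^*$ is strong, (5) and (7) give $\Xi\le25G$. Hence $|\varphi(s)|\le\delta\,\Xi\le25\delta G$.

Assume that $R^*$ is weak, so that all entries are positive. Substitute

$$\ln(x/x^\circ)=E(x)/x+(x-x^\circ)/x$$

into (6). As $s\le\delta m$, the terms involving $E$ contribute at most $\delta G$ in absolute value. The other terms sum to

$$\Delta\sum_{v\in\{w,\bar w\}}\Big(\frac{s_1}{v_1}-\frac{s_0}{v_0}\Big)=\Delta\sum_{v\in\{w,\bar w\}}\Big(\frac1{v_1}+\frac1{v_0}\Big)\Big(d(s)-\frac{|s|}{|v|}\,d(v)\Big).$$

In absolute value this is at most $(4\Delta/\mu)(|d(s)|+\delta\Delta)$.

Choose a row $v$ and an index $i$ with $v_i=\mu$. Since $s\le\delta v$, we have $s_i\le\delta\mu$ and $p_i|s|\le\delta(\mu+\Delta)\le\frac32\delta\mu$. The optimality of $R^*$ gives $\mathit{gain}(s)\le G$. So (4), applied to the table of $s$, yields $d(s)^2\le3\delta\mu G$. Together with (5),

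$$|\varphi(s)|\le\delta G+12\sqrt\delta\,G+12\delta G\le25\sqrt\delta\,G.\qquad∎$$

*Proof of Lemma 2.* Let $q=w_1/|w|$ and $q'=\bar w_1/|\bar w|$, so that $q'<p_1<q$. Cauchy's mean value theorem, applied to $-\ln(1-y)$ and $\ln y$, gives $\lambda^*=y/(1-y)$ for some $y\in(q',q)$. Thus both $\lambda^*$ and $\rho$ lie between the odds of $q'$ and the odds of $q$. The logarithms of these two odds differ by $\alpha+\beta$. All entries are at least $1$, so $\alpha,\beta\le\ln NM$, and hence $\alpha+\beta\le3h$.

If $R^*$ is strong, the other two claims follow from $\Xi\le25G$.

If $R^*$ is weak, every entry has $|x-x^\circ|=\Delta<x/2$, and so $|\ln(x/x^\circ)|\le2\Delta/x$. By (6) and (7), we have $\alpha+\beta\le8\Delta/\mu$ and $\Xi\le8\Delta$. Now (5) and $h\ge2$ give

$$(\alpha+\beta)\,\Xi\le192G\le96hG.$$

Finally, $\Xi\le4\mu\le25\mu G$, since $G\ge\ln2$. ∎
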